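# Empirical optimization of probability functions with convex constraints: the optimal rate and the limit law

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider maximization of the probability that a decision $x\in\mathbb R^n$ belongs to a random closed convex set. The distribution of the set is arbitrary and is known only through $N$ independent observations. We prove that the empirical maximizer, with ties broken by a fixed convex order, loses at most $C(\sqrt{R^*d/N}+d/N)$ with confidence $1-\beta$. Here $R^*$ is the least possible risk, $d=n+\ln(1/\beta)$, and $C$ is an absolute constant. For $R^*\le 1/2$, $\beta\le 1/8$ and $N\ge d$, no method has a better worst-case rate, even for jointly concave functions and logarithmic concave measures. The argument also removes the logarithmic factor from the known sample size for convex programs with a probabilistic constraint.

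Exact empirical maximization is hard in general. However, any heuristic solution can be corrected by convex programs so that its empirical risk satisfies an error estimate of the same form. For a compact decision set we obtain the limit law of the empirical optimal value, without smoothness or entropy assumptions.

**Keywords:** risk, probability function, probabilistic constraint, empirical approximation, sample complexity, quasi-concavity.

## Contents

1. Introduction
2. Properties of empirical probability functions
3. Approximation of probability functions
4. Approximate optimization of the probability function
5. Conclusions

## 1 Introduction

The reliability of a decision $x$ under random factors $\omega$ is measured by the probability function

$$F(x)=\mathbf P\{f(x,\omega)\ge c\},\qquad x\in X\subseteq\mathbb R^n ,$$

and $R(x)=1-F(x)$ is the risk of this decision. Often the measure $\mathbf P$ is accessible only through observation or simulation. We ask how many observations are needed to maximize $F$, and which properties of $f$ and $\mathbf P$ affect this number.

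Our structural assumption is that, for each fixed $\omega$, the successful decisions form a closed convex set. Here are three typical cases.

**Example 1.1** *(Emission control).* Emissions $x$ are admissible if $\langle a_t(\omega),x\rangle\le b_t(\omega)$ at every receptor $t$. The transfer coefficients are random, and there may be infinitely many receptors.

**Example 1.2** *(Planning with recourse).* A first-stage decision succeeds if its total cost, including an optimal correction, stays within a budget. For linear recourse with finite value this cost is convex in $x$, whichever data are random.

**Example 1.3** *(Linear classification).* An observation is a pair $\omega=(a,b)\in\mathbb R^n\times\{-1,1\}$, and $x$ succeeds if $b\langle a,x\rangle\ge1$.

Norkin [16] smoothed the indicator with a parameter $\varepsilon$ and maximized the result by a stochastic quasi-gradient method. Under joint concavity, Lipschitz continuity and $\alpha$-concavity assumptions, his error estimate after $N$ observations has order

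$$(F_{\max}/F_{\min})^{\max(0,1-\alpha)}\,\varepsilon^{-2}\,\ln N/\sqrt N .$$

He also pointed to the alternative of maximizing an empirical estimate, which goes back to Tamm [22] and Lepp [11].

Estimates for this alternative are of two kinds. The first kind controls the empirical function at all points at once. Luedtke and Ahmed [13] and Peña-Ordieres, Luedtke and Wächter [17] use finite decision sets, separable randomness, or Lipschitz constants with a safety margin. Talagrand [21] and Li, Long and Srinivasan [12] use the Vapnik–Chervonenkis (VC) dimension; see Nguyen, Westerhout and Guo [15] for recent work on nonsmooth sample averages. Under our assumption uniform control is impossible already for $n=2$ (Example 2.1).

The second kind uses convexity in $x$. Calafiore and Campi [3] and Campi and Garatti [4] treated solutions that satisfy all observed constraints. For solutions that violate $k$ of them, Campi and Garatti [5] and Calafiore [2] obtained distribution-free estimates. For $k\ge2n$ and fixed confidence these give

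$$NR(x)\le k+O\big(\sqrt{kn\ln(k/n)}\big).$$

Romao, Papachristodoulou and Margellos [19] obtained a sharper feasibility bound for one particular discarding rule, which need not be close to optimal. The logarithm is necessary for arbitrary discarding rules (Example 2.2). By Hanneke and Kontorovich [9], it also cannot be removed merely from the fact that a solution is determined by $n$ observations.

In this paper we show that the logarithm disappears for optimal solutions, and for all solutions that pass a simple test (Theorem 3.1). This determines, up to absolute constants, the worst-case accuracy of probability maximization for risks up to $1/2$, and the sample size for a probabilistic constraint (Theorems 4.1–4.3). The lower bound holds for a jointly concave $f$ and logarithmic concave measures, so these additional assumptions do not improve the worst-case rate. The proof also gives a limit law for the optimal value on a compact decision set (Theorem 4.4).

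We use three classical tools: counting of basic solutions by random sampling [6, 7, 14], symmetrization [24], and chaining, as in [21]. The additional idea is the following. Solving the problem again on a subsample creates few new violations. At an optimal point it therefore cannot remove many old ones. A one-sided approximation thus becomes two-sided, which is what chaining requires.

## 2 Properties of empirical probability functions

### 2.1 Notations

The following assumptions hold throughout the paper.

- The set $X\subseteq\mathbb R^n$, $n\ge1$, is nonempty, closed and convex.
- The sets $K(\omega)=\{x\in X\mid f(x,\omega)\ge c\}$ are closed and convex, possibly empty, and form a measurable multivalued mapping on a probability space $(\Omega,\Sigma,\mathbf P)$.
- A continuous convex function $\varphi$ on $X$ with bounded sublevel sets is fixed.

The sets $K(\omega)$ are closed and convex whenever $f$ is upper semicontinuous and quasi-concave in $x$. The function $\varphi$ is a cost, or only a device for breaking ties. One can always take $\varphi(x)=\|x\|^2$.

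Write $x\prec y$ if $(\varphi(x),x_1,\dots,x_n)$ is lexicographically smaller than $(\varphi(y),y_1,\dots,y_n)$. Every nonempty closed subset of $X$ has a least point in this order, and the sets $\{y\in X\mid y\prec x\}$ are convex. Least points of measurable closed-valued mappings are measurable [18, Chapter 14].

Put

$$V(x)=\{\omega\mid x\notin K(\omega)\},\quad R(x)=\mathbf P(V(x)),\quad F^*=\sup_XF,\quad R^*=1-F^*.$$

Let $\omega^1,\dots,\omega^N$ be independent observations. For $A\in\Sigma$ and $0\le M\le N$, let $\#_MA$ be the number of indices $i\le M$ with $\omega^i\in A$. The number of violations and the empirical probability function are

$$v(x)=\#_NV(x),\qquad F_N(x)=1-v(x)/N.$$

Denote by $F_N^*$ the maximum of $F_N$, and by $\hat x_N$ its least maximizer. The letter $C$ denotes absolute constants that may change from line to line.

### 2.2 Basic points

Consider any list $K_1,\dots,K_M$ of closed convex subsets of $X$. If $X\cap\bigcap_{i\in I}K_i$ is nonempty, denote its least point by $s(I)$. We call these points *basic* for the list. The next lemma is essentially known [3, 6, 14]. We include the proof because no nondegeneracy is assumed.

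**Lemma 2.1** *Every basic point equals $s(B)$ for some $B$ with $|B|\le n$. In particular, there are at most $(M+1)^n$ basic points. If $w(x)$ is the number of sets in the list that do not contain $x$, then*

$$\sum_{x\ \mathrm{basic}}(1-p)^{w(x)}\le p^{-n},\qquad 0<p<1. \tag{1}$$

*For $L>0$ and $d\ge n$, at most $(e(1+L/d))^d$ basic points have $w(x)\le L$.*

**Proof.** Let $x=s(I)$. The convex sets $K_i$, $i\in I$, and $\{y\in X\mid y\prec x\}$ have no common point. By Helly's theorem, the same is true of at most $n+1$ of them. The last set must be among these, because all the others contain $x$. This gives $B$.

Form a random index set $Q$ by taking each index independently with probability $p$. If $B\subseteq Q\subseteq\{i\mid x\in K_i\}$, then $s(Q)=x$. This event has probability at least $p^n(1-p)^{w(x)}$, and the events for different $x$ are disjoint. Hence (1) holds.

With $p=d/(L+d)$, the number of basic points with $w(x)\le L$ is at most

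$$p^{-d}(1-p)^{-L}=(1+L/d)^d(1+d/L)^L\le(e(1+L/d))^d.\qquad\square$$

From now on $K_i=K(\omega^i)$. Let $\mathcal B_M$ be the set of basic points of $K_1,\dots,K_M$, and put

$$\mathcal B_M(\ell)=\{x\in\mathcal B_M\mid \#_MV(x)\le\ell\}.$$

### 2.3 Settled points

Put $N_j=\lfloor N2^{-j}\rfloor$.

**Definition 2.1** *The chain of a point $x\in\mathcal B_N$ is the sequence*

$$x^0=x,\qquad x^{j+1}=s\big(\{i\le N_{j+1}\mid x^j\in K_i\}\big),\quad j\ge0.$$

*The point $x$ is called settled if $v(x^j)\ge v(x)$ for all $j$.*

Each step keeps half of the observations, drops those violated by the current point, and solves the remaining convex problem. Thus $x^{j+1}\preceq x^j$ and $x^j\in\mathcal B_{N_j}\subseteq\mathcal B_N$. The chain is constant after at most $1+\log_2N$ steps. Note that $v(x^j)$ counts violations in the whole sample.

**Lemma 2.2** *(i) If the set $\{x\in X\mid v(x)\le k\}$ is nonempty, its least point is settled. In particular, $\hat x_N$ is settled.*

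*(ii) From any $x\in X$ one can obtain a settled point $\bar x$ with $\varphi(\bar x)\le\varphi(x)$ and $v(\bar x)\le v(x)$ by at most $1+(v(x)+1)(1+\log_2N)$ evaluations of $s$.*

**Proof.** For any $x$, the basic point $y=s(\{i\le N\mid x\in K_i\})$ satisfies $y\preceq x$ and $v(y)\le v(x)$.

The set in (i) is a finite union of closed sets, so it has a least point $x$. For this point $y=x$, so $x$ is basic. Each point of its chain either equals $x$, or precedes $x$ and therefore has more than $k$ violations.

For (ii), start from $y$. While the chain of the current point contains a point with fewer violations, move to that point. There are at most $v(x)$ moves, and $\varphi$ does not increase. $\square$

An evaluation of $s$ is one convex program if $\varphi$ is strictly convex, and at most $n+1$ convex programs otherwise.

### 2.4 Examples

The first example, of the type used by Feldman [8], shows that ties cannot be broken arbitrarily.

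**Example 2.1** Let $X$ be the unit disc. Take $m\ge4$ equally spaced points $e_1,\dots,e_m$ on its boundary, and put $\theta=2\pi/m$. Let $\omega$ be uniform on $[0,2]^m$, let $c=0$, and let

$$f(x,\omega)=\min_{j\le m}\Big(\omega_j-\frac{\max(0,\langle e_j,x\rangle-\cos\theta)}{1-\cos\theta}\Big).$$

The function is jointly concave and the measure is logarithmic concave. We have $F(0)=1$, while $e_j$ succeeds exactly when $\omega_j\ge1$. With probability $1-(1-2^{-N})^m$, some $e_j$ has $F_N(e_j)=1$, although $F(e_j)=1/2$. For fixed $N$ this probability tends to one as $m\to\infty$.

The second example shows that being basic is not enough to remove the logarithm.

**Example 2.2** Take $m=\lfloor\sqrt N\rfloor$ in Example 2.1. Independently, with probability $1/2$, replace the random set by a uniformly chosen singleton $\{e_j\}$. Then $NR(e_j)=3N/4-O(\sqrt N)$. With probability tending to one, all singletons are observed, so all $e_j$ are basic.

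Let $S$ be the number of singleton observations. Then $v(e_j)\le S+Z_j$, where, given $S$, the $Z_j$ are independent binomial variables with parameters $N-S$ and $1/2$. Also $S=N/2+O_P(\sqrt N)$. The usual estimate for the minimum of independent binomial variables now gives, with probability tending to one,

$$\max_j\,\big(NR(e_j)-v(e_j)\big)\ge C^{-1}\sqrt{N\ln N}.$$

## 3 Approximation of probability functions

### 3.1 An estimate at basic points

We first prove an estimate that does contain a logarithm. This logarithm depends on the number of violations but not on $N$.

**Lemma 3.1** *Let $\ell\ge d\ge n$ and $\lambda=\ln(e\ell/d)$. Fix integers $0\le M_1,M_2,M_3\le N$. With probability at least $1-e^{-3d\lambda}$, the inequality*

$$\Big|\sqrt{\#_{M_3}A}-\sqrt{M_3\mathbf P(A)}\Big|\le8\sqrt{d\lambda}$$

*holds for all $x\in\mathcal B_{M_1}(\ell)$, all $y\in\mathcal B_{M_2}(\ell)$, and each of the sets $A=V(x)$, $V(x)\setminus V(y)$, $V(y)\setminus V(x)$.*

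**Proof.** Note that $1\le d\lambda\le\ell$. Take a second independent sample $\tilde\omega^1,\dots,\tilde\omega^N$. For a set $A$, let $a$ and $\tilde a$ be its counts among the first $M_3$ members of the two samples.

A binomial variable $Z$ with mean $\mu>0$ satisfies

$$\mathbf E(\sqrt Z-\sqrt\mu)^2\le \mathbf E(Z-\mu)^2/\mu\le1.$$

So $|\sqrt Z-\sqrt\mu|\le\sqrt2$ with probability at least $1/2$, and this is also true for $\mu=0$. If the assertion fails, select a failing triple $(x,y,A)$ from the first sample and apply this fact to $\tilde a$. It follows that the probability of failure is at most twice the probability that some admissible triple satisfies

$$|\sqrt a-\sqrt{\tilde a}|>6\sqrt{d\lambda}. \tag{2}$$

Exchange $\omega^i$ and $\tilde\omega^i$ with probability $1/2$, independently for each $i$. This preserves the joint distribution. We may therefore fix the $2N$ values and estimate the probability over the exchanges.

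For $t=1,2$, let $\mathcal D_t$ be the set of basic points of the $2M_t$ sets generated by the first $M_t$ pairs. It does not depend on the exchanges, and it always contains $\mathcal B_{M_t}$. Call $x\in\mathcal D_t$ *heavy* if its number $w(x)$ of violations in this doubled list exceeds $60\ell$.

A pair with one violation contributes the factor $3/4$ to $\mathbf E\,2^{-\#_{M_t}V(x)}$. A pair with two violations contributes $1/2\le(3/4)^2$. By Markov's inequality, $\#_{M_t}V(x)\le\ell$ has probability at most $2^\ell(3/4)^{w(x)}$. Write $3/4=(6/7)(7/8)$ and use (1) with $p=1/8$. The probability that $\mathcal B_{M_t}(\ell)$ contains a heavy point is then at most

$$2^\ell(6/7)^{60\ell}8^n\le e^{-6\ell}\le e^{-6d\lambda}.$$

By Lemma 2.1, each $\mathcal D_t$ has at most $(61e\ell/d)^d\le e^{5.2d\lambda}$ points that are not heavy. For a fixed $A$, the sum $a+\tilde a$ is fixed, and $a-\tilde a$ is a sum of at most $a+\tilde a$ independent symmetric signs. Inequality (2) implies $|a-\tilde a|>6\sqrt{d\lambda(a+\tilde a)}$. By Hoeffding's inequality this has probability at most $2e^{-18d\lambda}$.

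Hence the probability of failure is at most

$$2\big(2e^{-6d\lambda}+6e^{10.4d\lambda-18d\lambda}\big)\le e^{-3d\lambda}.\qquad\square$$

### 3.2 Accuracy at settled points

Denote $D(A)=\#_NA-N\mathbf P(A)$.

**Lemma 3.2** *Let $n\le d\le k\le N$ and $J=\lfloor\log_2(k/d)\rfloor$. With probability at least $1-e^{-d}$, the following holds for every settled $x$ with $v(x)\le k$. Let $V_j=V(x^j)$ be the violation events along its chain. Then for $u=0,\dots,J$,*

$$|D(V_0)-D(V_{J-u})|\le C\sqrt{kd}\,(u+1)2^{-u/2}, \tag{3}$$

$$N\,\mathbf P(V_0\triangle V_{J-u})\le Ck\,(u+1)2^{-u}. \tag{4}$$

*Moreover,*

$$|D(V_J)|\le C\sqrt{kd}. \tag{5}$$

**Proof.** For $j=0,\dots,J$ put

$$\ell_j=10^6k2^{-j},\quad \lambda_j=\ln(e\ell_j/d),\quad h_j=8\sqrt{d\lambda_j},\quad b_j=2^{j/2}h_j .$$

With $u=J-j$ we have $1+u\ln2\le\lambda_j\le16(u+1)$ and $2^jd\le k2^{-u}$. Therefore

$$h_j\le32\sqrt{d(u+1)},\qquad b_j\le32\sqrt{k(u+1)2^{-u}}. \tag{6}$$

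For $i\le j$ we have $\lambda_i\le(1+j-i)\lambda_j$. Since $\sum_{t\ge0}(1+t)2^{-t}=4$, this gives

$$\sum_{i\le j}b_i^2\le4b_j^2. \tag{7}$$

For each $j\le J$, apply Lemma 3.1 with $\ell=\ell_j$, $M_1=N_j$, $M_2=N_{j+1}$ and each $M_3\in\{N,N_j,N_{j+1}\}$. The total probability of failure is at most

$$3\sum_je^{-3d\lambda_j}\le\tfrac{24}{7}e^{-3d}\le e^{-d}.$$

Suppose that none of these estimates fails. The rest of the proof is deterministic. For $j<J$ we have $N_{j+1}\ge1$ and $N/N_j\le N/N_{j+1}\le2^{j+2}$.

*Step 1. The estimates apply along the chain.* We show by induction that $x^j\in\mathcal B_{N_j}(\ell_j)$ for $j\le J$. This is true for $j=0$. By construction,

$$\#_{N_{j+1}}(V_{j+1}\setminus V_j)=0. \tag{8}$$

So $x^j\in\mathcal B_{N_j}(\ell_j)$ implies $x^{j+1}\in\mathcal B_{N_{j+1}}(\ell_j)$, and then the estimates of level $j$ apply to the pair $(x^j,x^{j+1})$.

Put $q_j=\sqrt{(N/N_j)\,\#_{N_j}V_j}$. Let $j<J$, and suppose the claim holds up to $j$. By (8) and the estimates for $V_j$ with $M_3=N_{j+1}$ and $M_3=N_j$,

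$$q_{j+1}\le\sqrt{(N/N_{j+1})\,\#_{N_{j+1}}V_j}\le\sqrt{N\mathbf P(V_j)}+2b_j\le q_j+4b_j .$$

Since $q_0\le\sqrt k$ and $\sum_{u\ge1}\sqrt{(u+1)2^{-u}}<6$, inequality (6) gives

$$q_{j+1}\le(1+128\cdot6)\sqrt k\le10^3\sqrt k.$$

Thus $\#_{N_{j+1}}V_{j+1}\le10^6kN_{j+1}/N\le\ell_{j+1}$, which completes the induction.

*Step 2. Few violations are created.* For $j<J$ let $A_j=V_{j+1}\setminus V_j$. By (8), $\sqrt{N_{j+1}\mathbf P(A_j)}\le h_j$. Together with the estimate for $M_3=N$, this gives

$$\sqrt{N\mathbf P(A_j)}\le2b_j,\qquad \sqrt{\#_NA_j}\le3b_j. \tag{9}$$

*Step 3. Few violations are removed.* For $j<J$ let $B_j=V_j\setminus V_{j+1}$. Since $x$ is settled,

$$0\le v(x^{j+1})-v(x^0)=\sum_{i\le j}\big(\#_NA_i-\#_NB_i\big).$$

By (9) and (7), $\#_NB_j\le\sum_{i\le j}\#_NA_i\le36b_j^2$. Hence

$$\sqrt{\#_NB_j}\le6b_j,\qquad\sqrt{N\mathbf P(B_j)}\le7b_j. \tag{10}$$

*Step 4. Summation.* For $A=A_j$ or $A=B_j$ we have

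$$|D(A)|\le h_j\big(\sqrt{\#_NA}+\sqrt{N\mathbf P(A)}\big).$$

So (9) and (10) give

$$|D(V_{j+1})-D(V_j)|\le18b_jh_j,\qquad N\mathbf P(V_{j+1}\triangle V_j)\le53b_j^2 .$$

Summing over $j<J-u$ and using (6), we obtain (3) and (4).

Finally, $\#_NV_J\le k+\sum_{j<J}\#_NA_j\le k+36b_J^2\le Ck$. The estimate of level $J$ gives

$$|D(V_J)|\le h_J\big(2\sqrt{\#_NV_J}+h_J\big)\le C\sqrt{kd}.\qquad\square$$

**Theorem 3.1** *Under the assumptions of Section 2.1, fix numbers $k\ge0$ and $d\ge n$. With probability at least $1-e^{-d}$, every settled point $x$ with $v(x)\le k$ satisfies*

$$|F_N(x)-F(x)|\le C\,\frac{\sqrt{kd}+d}{N}.$$

**Proof.** The case $d\ge N$ is trivial. Otherwise apply Lemma 3.2 with $\min(N,\max(k,d))$ in place of $k$, and add (5) to (3) with $u=0$. $\square$

**Corollary 3.1** *With the same probability, the following holds simultaneously for all $x\in X$ with $v(x)\le k$. The corrected point $\bar x$ of Lemma 2.2(ii) satisfies*

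$$\varphi(\bar x)\le\varphi(x),\qquad NR(\bar x)\le v(x)+C(\sqrt{kd}+d).$$

The starting point may depend on the observations in any way. No global optimization and no further observations are needed.

## 4 Approximate optimization of the probability function

The assumptions of Section 2.1 remain in force. In Sections 4.1–4.3 we put $d=n+\ln(1/\beta)$, where $0<\beta<1$, so that $2e^{-d}\le\beta$. We use Bernstein's inequality in the following form: a binomial variable with mean at most $\mu$ exceeds $\mu+\sqrt{2\mu d}+d$ with probability at most $e^{-d}$.

### 4.1 Rate of convergence

**Theorem 4.1** *With probability at least $1-\beta$, the least empirical maximizer satisfies*

$$F^*-F(\hat x_N)\le C\Big(\sqrt{\frac{R^*d}{N}}+\frac dN\Big),$$

*and the same bound holds for $|F_N^*-F^*|$. The expectations of both quantities are at most $C(\sqrt{R^*n/N}+n/N)$.*

**Proof.** Put $\mu=NR^*+1$ and $k=\mu+\sqrt{2\mu d}+d$. Fix a point $x^\circ$ with $NR(x^\circ)\le\mu$. With probability at least $1-2e^{-d}$, we have $v(x^\circ)\le k$ and the assertion of Theorem 3.1 holds. Then $v(\hat x_N)\le k$. Since $\hat x_N$ is settled,

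$$NR^*\le NR(\hat x_N)\le v(\hat x_N)+C(\sqrt{kd}+d)\le k+C(\sqrt{kd}+d).$$

Both $k-NR^*$ and $\sqrt{kd}$ are at most $C(\sqrt{NR^*d}+d)$. This proves the two estimates. Integration of the tail bounds gives the expectations. $\square$

**Corollary 4.1** *In Example 1.3 take $X=\mathbb R^n$ and $\varphi(x)=\|x\|^2$. Let $L(x)=\mathbf P\{b\langle a,x\rangle\le0\}$ and $L^*=\inf L$. For every distribution, with probability at least $1-\beta$,*

$$L(\hat x_N)\le L^*+C\big(\sqrt{L^*d/N}+d/N\big).$$

**Proof.** We have $L\le R$, and $R(tx)\to L(x)$ as $t\to+\infty$. Hence $R^*=L^*$. $\square$

Here $\hat x_N$ minimizes the number of training errors and, subject to this, maximizes the margin on the correctly classified observations. For $L^*=0$ the estimate is due to Bousquet, Hanneke, Moran and Zhivotovskiy [1]. For $L^*>0$, the general VC estimate [12] has an extra factor $\ln(1/L^*)$ under the root. Hanneke, Larsen and Zhivotovskiy [10] showed that for some VC classes no empirical minimizer avoids this factor.

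**Remark 4.1** Let $g(x,\omega)\in[0,1]$ be upper semicontinuous and quasi-concave in $x$, with $-g$ a normal integrand. Then $\mathbf Eg(x,\omega)=\mathbf P\{g(x,\omega)-\tau\ge0\}$, where $\tau$ is independent and uniform on $[0,1]$. This is the device of [16, Lemma 3.3]. Applying Theorem 4.1 to the pairs $(\omega^i,\tau^i)$, we can maximize any such expectation with mean error at most $C\sqrt{n/N}$. This includes the smoothed probability functions of [16], uniformly in the smoothing parameter.

### 4.2 Probabilistic constraints

Now regard $\varphi$ as a cost, and put

$$\varphi^*(\gamma)=\min\{\varphi(x)\mid x\in X,\ R(x)\le\gamma\}.$$

By Fatou's lemma $R$ is lower semicontinuous, so the minimum is attained whenever the problem is feasible.

**Theorem 4.2** *Let $0<\delta\le\gamma<1$, and suppose that the problem with risk level $\gamma-\delta$ is feasible. There is an absolute constant $C_1$ such that, if*

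$$N\ge C_1\,\frac{\gamma\,(n+\ln(1/\beta))}{\delta^2},$$

*then the following holds with probability at least $1-\beta$. The set $\{x\in X\mid v(x)\le(\gamma-\delta/2)N\}$ is nonempty, and its least point $\tilde x$ satisfies*

$$R(\tilde x)\le\gamma,\qquad\varphi(\tilde x)\le\varphi^*(\gamma-\delta). \tag{11}$$

**Proof.** Put $k=(\gamma-\delta/2)N$. The condition on $N$ gives $\sqrt{\gamma d/N}\le\delta/\sqrt{C_1}$ and $d/N\le\delta/C_1$. Take $C_1$ large.

Let $x^\circ$ be optimal at level $\gamma-\delta$. By Bernstein's inequality, $v(x^\circ)\le k$ with probability at least $1-e^{-d}$. Then $\tilde x$ exists and $\varphi(\tilde x)\le\varphi(x^\circ)$. By Lemma 2.2, $\tilde x$ is settled. Outside a further event of probability $e^{-d}$, Theorem 3.1 gives $R(\tilde x)\le k/N+\delta/2=\gamma$. $\square$

For $\delta$ small compared with $\gamma$, the estimates of [2, 5] require $n\ln(\gamma/\delta)$ in place of $n$.

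### 4.3 Optimality of the rate

Consider the fixed problem with $X=[-1,1]^n$, $\Omega=\mathbb R^{n+1}$, $c=-1$ and the jointly concave function

$$f(x,\omega)=-\max\{|\omega_0|,|\omega_1-x_1|,\dots,|\omega_n-x_n|\}. \tag{12}$$

**Theorem 4.3** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $0\le r\le1/2$, $\beta\le1/8$ and $N\ge d$. For every rule, possibly randomized, that computes a point $\tilde x\in X$ from $N$ observations, there is a logarithmic concave measure for which problem (12) has $R^*=r$ and*

$$F^*-F(\tilde x)\ge c_0\Big(\sqrt{\frac{rd}{N}}+\frac dN\Big)$$

*with probability greater than $\beta$.*

**Proof.** We use the testing method of Le Cam and Assouad [23, Chapter 2]. Put $(q,t)=(n,1)$ if $n\ge\ln(1/\beta)$, and $(q,t)=(1,\ln(1/\beta))$ otherwise. Then $d/2\le qt\le d$. We define a density $p_+$ on the line and put $p_-(z)=p_+(-z)$.

If $r\ge qt/(16N)$, put $w=r/q$ and $\kappa=\sqrt{qt/(16Nr)}\le1$. On $[-1-w,1+w]$ let

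$$p_+(z)=\frac1Z\min\Big\{1,\ 1-\kappa+\kappa\,\frac{z+1+w}{2w}\Big\},\qquad Z=2+2w-\kappa w .$$

If $r<qt/(16N)$, put $w=t/(16N)$ and $\kappa=1$, and let $p_+$ be uniform on $[w-1,w+1]$.

In both cases $p_+$ is logarithmic concave, and

$$w\kappa^2=\frac t{16N},\qquad qw\kappa=\max\Big\{\frac14\sqrt{\frac{rqt}N},\ \frac{qt}{16N}\Big\}\le\frac12. \tag{13}$$

The function $\psi(y)=\int_{y-1}^{y+1}p_+$ attains its maximum $\psi^*$ at $y=w$. In the first case $\psi^*=2/Z\ge1-w$, and in the second $\psi^*=1$. Hence $(\psi^*)^q\ge1-r$. We also have

$$\psi(y)\le(1-w\kappa/8)\,\psi^*\quad(-1\le y\le0),\qquad \int\sqrt{p_+p_-}\ge1-w\kappa^2. \tag{14}$$

In the second case both inequalities are immediate. In the first case the interval $[y-1,y+1]$ contains $[-1,-1+w]$, on which $1-Zp_+$ has integral $w\kappa/4$. Also $|\sqrt{p_+}-\sqrt{p_-}|$ is at most $\kappa/\sqrt Z$ and vanishes outside a set of length $4w$. These facts give (14).

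For $\theta\in\{+,-\}^q$ let $\mathbf P_\theta$ have independent coordinates. For $1\le j\le q$, the coordinate $\omega_j$ has density $p_{\theta_j}$. For $j>q$ it is uniform on $[-1,1]$. The coordinate $\omega_0$ is uniform on a symmetric interval chosen so that

$$\mathbf P_\theta\{|\omega_0|\le1\}=(1-r)/(\psi^*)^q.$$

This measure is logarithmic concave, and $F^*=1-r$.

Choose $\theta$ uniformly, and regard the sign of $\tilde x_j$ as a guess of $\theta_j$, counting zero as negative. For any two densities, $\int\min(p,p')\ge\frac12(\int\sqrt{pp'})^2$. So each guess is wrong with probability at least

$$\tfrac14(1-w\kappa^2)^{2N}\ge\tfrac14e^{-t/4}.$$

If $(q,t)=(1,\ln(1/\beta))$, this exceeds $\beta$. If $(q,t)=(n,1)$, the fraction of wrong guesses has mean at least $0.19$. It is therefore at least $1/20$ with probability at least $0.14>\beta$.

In either case there is a $\theta$ for which, with probability greater than $\beta$, at least $q/20$ guesses are wrong. On this event (14) gives $F(\tilde x)\le F^*e^{-qw\kappa/160}$, and so $F^*-F(\tilde x)\ge qw\kappa/640$. The assertion follows from (13). $\square$

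**Corollary 4.2** *Let $0<\delta\le\gamma\le1/2$, $\delta<c_0/2$ and $\beta\le1/8$. A rule that achieves (11) with probability at least $1-\beta$ for all problems feasible at level $\gamma-\delta$ needs $N\ge c_0^2\gamma d/(2\delta^2)$ observations.*

**Proof.** Apply Theorem 4.3 with $r=\gamma-\delta$ and $N'=\max(N,\lceil d\rceil)$ observations, of which the rule uses $N$. We must have $c_0(\sqrt{rd/N'}+d/N')\le\delta$. Thus $N'\ge c_0^2rd/\delta^2$ and $N'\ge c_0d/\delta>2d$. The second inequality forces $N'=N$. Averaging the two lower bounds gives the result. $\square$

### 4.4 Limit distribution

Suppose now that $X$ is compact. Let $X^*$ be the set of maximizers of $F$, and put

$$\varrho(x,y)=\mathbf P(V(x)\triangle V(y)).$$

**Lemma 4.1** *The set $X^*$ is nonempty and totally bounded in the pseudometric $\varrho$. Moreover, $\varrho(y,X^*)\to0$ as $F(y)\to F^*$.*

**Proof.** Let $F(y_i)\to F^*$, and pass to a subsequence with $y_i\to z$. Since the sets $K(\omega)$ are closed, each $\omega\in V(z)$ belongs to $V(y_i)$ for all large $i$. Hence $\mathbf P(V(z)\setminus V(y_i))\to0$. It follows that $z\in X^*$ and

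$$\varrho(y_i,z)=R(y_i)-R(z)+2\mathbf P(V(z)\setminus V(y_i))\to0 .$$

So every maximizing sequence has a subsequence that converges in $\varrho$ to a point of $X^*$. This implies all three statements. $\square$

Let $S$ be a countable $\varrho$-dense subset of $X^*$. Let $G$ be the centered Gaussian process on $S$ with covariance $\mathbf P(V(x)\cap V(y))-(R^*)^2$. Shapiro [20] proved a limit law of the following form for Lipschitz integrands, using a functional central limit theorem. Here no such theorem is assumed.

**Theorem 4.4** *Under the assumptions of Section 2.1, let $X$ be compact. Then $T=\sup_{x\in S}G(x)$ is almost surely finite. As $N\to\infty$,*

$$\sqrt N\,(F_N^*-F^*)\to T\quad\text{in distribution},$$

$$\sqrt N\,(F^*-F(\hat x_N))\to0\quad\text{in probability}.$$

*In particular, if $F$ has a unique maximizer, the first limit is normal with mean zero and variance $F^*(1-F^*)$.*

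**Proof.** Put $G_N=\sqrt N(F_N-F)$. We claim that for each $\varepsilon>0$ there are a finite set $Z\subseteq S$ and random points $z_N\in Z$ such that

$$\limsup_{N\to\infty}\mathbf P\{|G_N(\hat x_N)-G_N(z_N)|>\varepsilon\}\le\varepsilon. \tag{15}$$

Fix $d\ge n$ with $e^{-d}\le\varepsilon/2$, and an integer $u$ to be chosen below. For large $N$, apply Lemma 3.2 with $k=N$. Let $y_N$ be the point with index $J-u$ in the chain of $\hat x_N$. Then $y_N\in\mathcal B_M$, where $M=\lfloor2^{u+1}d\rfloor$ does not depend on $N$. With probability at least $1-\varepsilon/2$,

$$|G_N(\hat x_N)-G_N(y_N)|\le C\sqrt d\,(u+1)2^{-u/2},\qquad \varrho(\hat x_N,y_N)\le\eta:=C(u+1)2^{-u}. \tag{16}$$

Let $Z\subseteq S$ be a finite $\eta$-net of $X^*$. Let $\pi(y)$ be a $\varrho$-nearest point of $Z$ to $y$, with ties broken in a fixed way, and put $z_N=\pi(y_N)$. By Theorem 4.1 and Lemma 4.1, $\varrho(\hat x_N,X^*)\le\eta$ with probability tending to one. Together with (16), this gives $\varrho(y_N,z_N)\le3\eta$.

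Condition on the first $M$ observations. Then $\mathcal B_M$ is a fixed set of at most $(M+1)^n$ points. For each of its points $y$ with $\varrho(y,\pi(y))\le3\eta$, the difference $G_N(y)-G_N(\pi(y))$ converges to a centered normal variable with variance at most $3\eta$. By the union bound and Fatou's lemma, the upper limit of the probability that one of these differences exceeds $\varepsilon/2$ in modulus is at most

$$2(M+1)^n\exp\big(-\varepsilon^2/(24\eta)\big).$$

Choose $u$ so large that this number and the first bound in (16) are both at most $\varepsilon/2$. This proves (15).

Since $F_N(\hat x_N)\ge F_N(z_N)$ and $F(z_N)=F^*$,

$$0\le\sqrt N(F^*-F(\hat x_N))\le G_N(\hat x_N)-G_N(z_N).$$

The second limit now follows from (15).

Put $T_N=\sqrt N(F_N^*-F^*)$. For every nonempty finite $Z'\subseteq S$ we have $\max_{Z'}G_N\le T_N\le G_N(\hat x_N)$. Apply the finite-dimensional central limit theorem and (15), and let $Z'$ increase to $S$. For every real $t$ we obtain

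$$\mathbf P\{\max_ZG<t-\varepsilon\}-\varepsilon\le\liminf_N\mathbf P\{T_N\le t\}\le\limsup_N\mathbf P\{T_N\le t\}\le\mathbf P\{T\le t\}.$$

Letting $t\to\infty$ and then $\varepsilon\to0$ shows that $T$ is almost surely finite. The left side is at least $\mathbf P\{T<t-\varepsilon\}-\varepsilon$. Letting $\varepsilon\to0$ gives convergence at every continuity point of the distribution of $T$. $\square$

## 5 Conclusions

When the successful decisions form a closed convex set for each outcome, the least empirical maximizer of a probability function has mean error at most $C(\sqrt{R^*n/N}+n/N)$. The estimate contains no smoothing parameter, Lipschitz constant, concavity parameter, lower bound on $F$, or dimension of $\omega$. For $R^*\le1/2$ and $N\ge n+3$ its order cannot be improved, even for jointly concave functions and logarithmic concave measures. For a probabilistic constraint with level $\gamma\le1/2$, small tolerance $\delta\le\gamma$ and $\beta\le1/8$, the necessary and sufficient sample size has order $\gamma(n+\ln(1/\beta))/\delta^2$.

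Two limitations remain. First, the constants in our proof are large, so the estimates of [2, 5] are numerically better for moderate $k/n$. Finding the best constant in Theorem 3.1 is open. Second, computing $\hat x_N$ includes the NP-hard maximum feasible subsystem problem. The correction of Lemma 2.2 needs only convex programs, but it does not guarantee a global optimum. Quasi-gradient methods therefore keep their computational advantage in the $\alpha$-concave case.
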